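\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{A short derivation of the efficient influence function for the
  interventional disparity indirect effect among the exposed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The interventional disparity indirect effect among the exposed
  measures how the risk in an exposed group would change if an
  intermediate variable were distributed as in the unexposed group.
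  Rytgaard, M{\o}ller and Gerds obtained its efficient influence
  function by differentiating the parameter factor by factor. We give
  a short, self-contained proof in which no nuisance parameter is
  differentiated, no score is decomposed and no second-order remainder
  is computed. It consists of one telescoping identity, applied to two
  test functions. The proof covers every path that is differentiable in
  quadratic mean, and it needs positivity only at the distribution
  where the derivative is taken. The same identity gives double
  robustness and asymptotic linearity of the targeted estimator, and
  it extends to right-censored outcomes with competing risks.
\end{abstract}

\section{Introduction}

Suppose that covariates \(W\), an exposure \(A\), an intermediate
variable \(Z\) and an outcome \(Y\) are recorded in this order, and
that a policy can act on \(Z\) but not on \(A\). One may then ask how
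the risk among the exposed would change if their \(Z\) followed the
distribution seen in comparable unexposed subjects. \citet{rmg},
henceforth RMG, call this change the interventional disparity indirect
effect among the exposed. Their main result, Theorem 4.1, gives its
efficient influence function, on which their targeted minimum
loss-based estimator (TMLE) is built. Efficiency theory for related
mediation parameters goes back to \citet{tchetgen} and \citet{lendle}.
Our aim is a simpler proof of the theorem of RMG.

Several routes to such a theorem are known. RMG decompose the score,
differentiate five factors and collect the results. Point-mass
calculations are quicker \citep{hines,kennedy,balkus}, but for
continuous \(W\) they yield a candidate that remains to be checked
along regular paths. One way to check it is to compute a von Mises
remainder and show that it is negligible along each path
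\citep[Lemma 2]{kbw}. Another is to prove that conditional means are
differentiable as Hilbert-valued maps and apply a chain rule
\citep{luedtke}. A third, in the tradition of \citet{newey},
differentiates an orthogonal estimating equation. In the rigorous
version of \citet{chen}, this takes differentiable nuisance paths for
a dense set of scores and a Hellinger--Lipschitz bound to reach the
other paths.

Our argument is closest to the third route, but it subtracts the
estimating equation at two distributions instead of differentiating
it. The influence function at \(P\) is a sum of weighted residuals. We
keep the weights of \(P\), insert the residuals of another
distribution \(P'\), and call the result \(D'\). The parameter
\(\Psi\) then satisfies
\[
  \Psi(P')-\Psi(P)=\int D'\,d(P'-P)
\]
exactly. As in Carath\'eodory's formulation of the derivative
\citep{kuhn}, it only remains to see that \(D'\) is continuous at
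\(P'=P\). This follows from the same identity with a sign function
inserted.

The telescoping behind the identity is not new. It is the
correct-weights case of the mixed bias formula for nested regressions
\citep[Lemma 1]{cnss}. Conditional versions appear in work on
sequential double robustness \citep{sdr,rrb}, and a close relative is
the performance difference lemma of \citet{kakade}. What we have not
seen elsewhere is its use as the entire proof of pathwise
differentiability.

Sections \ref{sec:setting} and \ref{sec:target} fix the notation and
the parameter. Section \ref{sec:problem} states the main theorem and
the double robustness result, Section \ref{sec:tmle} treats the TMLE,
and Section \ref{sec:event} treats censored outcomes. A brief
discussion follows in Section \ref{sec:discussion}. The whole proof of
the main theorem is Appendix \ref{app:binary}. The rest of the
appendix concerns the companion results.

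\section{Setting and notation}
\label{sec:setting}

An observation is \(O=(W,A,Z,Y)\), with \(W\in\R^d\) and
\(A,Z,Y\in\{0,1\}\). For a distribution \(P\) of \(O\), let \(\mu\) be
the law of \(W\) and put
\begin{gather*}
  \bar\pi(a)=P(A=a),\qquad \pi(a\mid w)=P(A=a\mid W=w),\\
  \gamma(z\mid a,w)=P(Z=z\mid A=a,W=w),\qquad
  Q(z,a,w)=\EE_P[Y\mid Z=z,A=a,W=w].
\end{gather*}
The model \(\mathcal M\) consists of all \(P\) with
\(\bar\pi(1)>0\). For each \(P\) we fix versions of the conditional
probabilities that are defined for every \(w\). We write
\(Pg=\int g\,dP\), and \(\|\nu\|=\sup_{|g|\le1}|\nu g|\) for the total
variation norm of a signed measure.

A family \((P_\eps)\) in \(\mathcal M\) is a \emph{path through \(P\)
  with score} \(s\in L^2(P)\) if
\begin{equation}
  \big\|\eps^{-1}(P_\eps-P)-sP\big\|\to0\qquad\text{as }\eps\to0.
  \label{eq:path}
\end{equation}
This includes the tilts \((1+\eps s)P\) used by RMG. It also includes
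every submodel that is differentiable in quadratic mean. Indeed, in
terms of densities, \(\eps^{-1}(p_\eps-p)\) is then the product of
\(\eps^{-1}(\sqrt{p_\eps}-\sqrt p)\) and \(\sqrt{p_\eps}+\sqrt p\),
which converge in \(L^2\) to \(s\sqrt p/2\) and \(2\sqrt p\). The
\emph{efficient influence function} of a parameter at \(P\) is the
function \(\phi\) in the closed linear span of the scores such that
the derivative of the parameter along every path is \(P[\phi s]\).

\section{Target parameter}
\label{sec:target}

The effect of interest is \(\Psi_0(P)-\Psi_1(P)\), where
\[
  \Psi_{a^*}(P)=\EE_P\bigg[\sum_{z=0,1}Q(z,1,W)\gamma(z\mid a^*,W)
  \,\bigg\vert\,A=1\bigg],\qquad a^*=0,1.
\]
Its causal interpretations are discussed in Section 3 of RMG. We use
only the following consequence of their positivity assumptions (A3)
and (A4):
\begin{itemize}
\item[(P)] for some \(\eta>0\), \(\pi(0\mid W)\ge\eta\) and
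  \(\gamma(z\mid1,W)\ge\eta\) for \(z=0,1\), almost surely given
  \(A=1\).
\end{itemize}
Under (P), the value \(\Psi_{a^*}(P)\) does not depend on the
versions, and we choose versions that satisfy the bounds for every
\(w\).

Fix \(a^*\). Let \(P^*\) be the law of \((W,Z,Y)\) obtained by drawing
\(W\) from \(P(\,\cdot\mid A=1)\), then \(Z\) from
\(\gamma(\,\cdot\mid a^*,W)\), and then \(Y\) with mean
\(Q(Z,1,W)\). Let \(X_0\) be a constant, \(X_1=W\), \(X_2=(W,Z)\) and
\(X_3=(W,Z,Y)\). The successive predictions
\(f_j=\EE_{P^*}[Y\mid X_j]\) are
\[
  f_0=\Psi_{a^*}(P),\qquad
  f_1=\sum_{z=0,1}Q(z,1,W)\gamma(z\mid a^*,W),\qquad
  f_2=Q(Z,1,W),\qquad f_3=Y.
\]
The three draws are made in the exposure groups
\((a_1,a_2,a_3)=(1,a^*,1)\). By definition, therefore, the residuals
\(r_k=f_k-f_{k-1}\) satisfy
\begin{equation}
  |r_k|\le1,\qquad \EE_P[\1\{A=a_k\}\,r_k\mid X_{k-1}]=0,\qquad k=1,2,3,
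  \label{eq:centered}
\end{equation}
for every \(P\in\mathcal M\).

\section{Statistical estimation problem}
\label{sec:problem}

Define the weights
\[
  \alpha_1=\frac{\1\{A=1\}}{\bar\pi(1)},\qquad
  \alpha_2=\frac{\1\{A=a^*\}}{\bar\pi(1)}
  \frac{\pi(1\mid W)}{\pi(a^*\mid W)},\qquad
  \alpha_3=\frac{\1\{A=1\}}{\bar\pi(1)}
  \frac{\gamma(Z\mid a^*,W)}{\gamma(Z\mid1,W)},
\]
where the ratios of conditional probabilities are read as one if
\(a^*=1\). Under (P), the sum of the weights is at most
\(K=3/(\eta\bar\pi(1))\). The following is Theorem 4.1 of RMG.

\begin{thm}[Efficient influence function]
  \label{thm:eif}
  Let \(P\) satisfy (P) and let \(a^*\in\{0,1\}\). Then \(\Psi_{a^*}\)
  is differentiable along every path through \(P\), with efficient
  influence function
  \(\phi_{a^*}(P)=\alpha_3r_3+\alpha_2r_2+\alpha_1r_1\). Written out,
  \begin{align*}
    \phi_{a^*}(P)(O)
    &=\frac{\gamma(Z\mid a^*,W)}{\gamma(Z\mid1,W)}
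      \frac{\1\{A=1\}}{\bar\pi(1)}\big(Y-Q(Z,1,W)\big)\\
    &\quad+\frac{\1\{A=a^*\}}{\pi(a^*\mid W)}\frac{\pi(1\mid W)}{\bar\pi(1)}
      \Big(Q(Z,1,W)-\sum_{z=0,1}Q(z,1,W)\gamma(z\mid a^*,W)\Big)\\
    &\quad+\frac{\1\{A=1\}}{\bar\pi(1)}
      \Big(\sum_{z=0,1}Q(z,1,W)\gamma(z\mid a^*,W)-\Psi_{a^*}(P)\Big).
  \end{align*}
\end{thm}

\begin{proof}
  See Appendix \ref{app:binary}.
\end{proof}

The distributions on the path need not satisfy (P) or be dominated by
\(P\), and their versions may be chosen arbitrarily. If only tilts
with bounded scores are considered, the uniform bound in (P) can be
dropped as well (Appendix \ref{app:unbounded}).

Turning to estimation, let \(\PP_n\) be the empirical distribution of
\(n\) independent draws from a law \(P_0\) satisfying (P), and put
\(\psi_0=\Psi_{a^*}(P_0)\). Let \(\hat\pi,\hat\gamma,\hat Q\) be
estimated conditional probabilities, let
\(\hat{\bar\pi}(1)=\PP_nA\), and let \(\hat\psi\in[0,1]\) be the
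plug-in estimate. Substituting these into \(\phi_{a^*}\) gives a
function \(\hat\phi\). Denote by \(e_\pi\), \(e_\gamma\) and \(e_Q\)
the \(L^2(P_0)\) errors of \(\hat\pi(1\mid W)\),
\(\hat\gamma(1\mid A,W)\) and \(\hat Q(Z,A,W)\). We assume:
\begin{itemize}
\item[(R0)] \(\hat\pi(0\mid w)\ge\eta\) and
  \(\hat\gamma(z\mid1,w)\ge\eta\) for all \(z,w\), and
  \(\PP_n\hat\phi=o_P(n^{-1/2})\).
\end{itemize}

\begin{thm}[Double robustness]
  \label{thm:dr}
  Assume (R0) and \((\PP_n-P_0)\hat\phi=o_P(1)\). Then
  \(\hat\psi\to\psi_0\) in probability provided that
  \begin{enumerate}
  \item[a.] \(e_\gamma=o_P(1)\); or
  \item[b.] \(e_\pi=o_P(1)\) and \(e_Q=o_P(1)\).
  \end{enumerate}
\end{thm}

\begin{proof}
  Put \(c=\hat{\bar\pi}(1)/\bar\pi_0(1)\), which tends to one, and
  \(R=\hat\psi-\psi_0+cP_0\hat\phi\). By (R0),
  \begin{equation}
    \hat\psi-\psi_0=c\,(\PP_n-P_0)\hat\phi+R+o_P(n^{-1/2}).
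    \label{eq:expansion}
  \end{equation}
  Appendix \ref{app:rem:binary} shows that
  \(|R|\le Ce_\gamma(e_\pi+e_Q)\) for a constant \(C\), and all three
  errors are at most one.
\end{proof}

This is Theorem 4.2 of RMG with two conditions made explicit: the
bounds in (R0) and the condition on \((\PP_n-P_0)\hat\phi\). The
latter holds if the nuisance estimators converge uniformly, or if
\(\hat\phi\) stays in a Glivenko--Cantelli class. It cannot simply be
omitted. For continuous \(W\), take the true nuisance parameters but
reset \(\hat Q(z,1,W_i)=Y_i\) at the data points. All three errors are
then zero, yet \(\PP_n\hat\phi=0\) is solved by the mean outcome among
the exposed, even for \(a^*=0\).

\section{Inference for the targeted minimum loss-based estimator}
\label{sec:tmle}

The targeting algorithm of RMG is run until the equation in (R0)
holds. No other feature of it is needed for their Theorem 5.1.

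\begin{thm}[Asymptotic linearity]
  \label{thm:tmle}
  Assume (R0) together with
  \begin{itemize}
  \item[(R1)] \(\hat\phi\) takes its values in a fixed \(P_0\)-Donsker
    class;
  \item[(R2)] \(e_\pi\), \(e_\gamma\) and \(e_Q\) are
    \(o_P(n^{-1/4})\).
  \end{itemize}
  Then
  \(\sqrt n(\hat\psi-\psi_0)=\sqrt n\,\PP_n\phi_{a^*}(P_0)+o_P(1)\).
\end{thm}

\begin{proof}
  See Appendix \ref{app:tmle}.
\end{proof}

\section{Extension to event history settings}
\label{sec:event}

Now replace \(Y\) by a follow-up time \(\tilde T\) and a mark
\(\tilde\Delta\in\{0,1,\dots,J\}\), where \(0\) means censored, and
let \(N_l(t)=\1\{\tilde T\le t,\tilde\Delta=l\}\). All hazards are
conditional on \((Z,A=1,W)\), which we suppress. The model consists of
the laws with \(\bar\pi(1)>0\) whose cause-specific hazards
\(\lambda_1,\dots,\lambda_J\) and censoring hazard \(\lambda^c\) exist
and are integrable up to a horizon \(\tau\). Put
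\[
  S(t)=e^{-\int_0^t\sum_l\lambda_l},\qquad
  S^c(t)=e^{-\int_0^t\lambda^c},\qquad
  F_1(t)=\int_0^tS\lambda_1.
\]
The conditional probability of being at risk at time \(t\) is
\(S(t)S^c(t)\). Under independent censoring, \(F_1(\tau)\) is the
absolute risk of cause 1. We define \(\Psi_{a^*}\), \(P^*\),
\(f_0,f_1,f_2\) and \(r_1,r_2\) as before, with \(F_1(\tau)\) in place
of \(Q(Z,1,W)\). Finally, let
\begin{gather*}
  v(t)=\frac{F_1(\tau)-F_1(t)}{S(t)}\in[0,1],\qquad
  h_l(t)=\1\{l=1\}-v(t),\\
  M[b]=\sum_{l=1}^J\int_0^\tau b(t)h_l(t)
  \big(N_l(dt)-\1\{\tilde T\ge t\}\lambda_l(t)\,dt\big),
\end{gather*}
where \(b\) is absolutely continuous in \(t\) and may depend on
\((W,Z)\). The next result is Theorem 7.1 of RMG.

\begin{thm}[Efficient influence function for the event history setting]
  \label{thm:eif:event}
  Let \(P\) satisfy (P) and \(S^c(\tau)\ge\eta\). Then \(\Psi_{a^*}\)
  is differentiable along every path through \(P\), with efficient
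  influence function
  \[
    \phi_{a^*}(P)=\alpha_3M[1/S^c]+\alpha_2r_2+\alpha_1r_1.
  \]
\end{thm}

\begin{proof}
  See Appendix \ref{app:event}.
\end{proof}

For their Theorem 7.2, RMG show that the remainder vanishes at the
limits of the nuisance estimators. We state the result in this
population form.

\begin{thm}[Double robustness in the event history setting]
  \label{thm:dr:event}
  Build \(\hat\phi\) from a number \(\hat\psi\) and fixed working
  values of the nuisance parameters. Suppose that these values and
  \(P_0\) satisfy the bounds of Theorem \ref{thm:eif:event}. Then
  \(P_0\hat\phi=0\) is equivalent to \(\hat\psi=\Psi_{a^*}(P_0)\) in
  each of the following cases:
  \begin{enumerate}
  \item[a.] \(a^*=0\), \(\hat\gamma=\gamma_0\) and \(\hat S^c=S_0^c\);
  \item[b.] \(a^*=0\), \(\hat\pi=\pi_0\) and
    \(\hat\lambda_l=\lambda_{0,l}\) for all \(l\);
  \item[c.] \(a^*=1\) and \(\hat S^c=S^c_0\);
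  \item[d.] \(a^*=1\) and \(\hat\lambda_l=\lambda_{0,l}\) for all
    \(l\).
  \end{enumerate}
\end{thm}

\begin{proof}
  See Appendix \ref{app:rem:event}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof is short because of what it holds fixed. Every denominator
in the influence function sits in a weight, and the weights stay at
\(P\). Only the residuals move, and they are bounded under any
distribution. Thus the derivatives of \(\pi\) and \(1/\bar\pi(1)\),
which partly cancel in the direct calculation, never arise. Since the
identity already contains the factor \(P_\eps-P\), continuity of the
residuals is enough.

The argument makes no essential use of \(Z\) and \(Y\) being binary.
It applies to any intermediate variable for which the weights are
bounded, and to any bounded outcome. Unbounded outcomes would require
moment conditions along the paths, which we have not pursued.

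\appendix

\section{Derivation of the efficient influence functions}

\subsection{Binary outcome setting}
\label{app:binary}

Write \(\phi=\sum_k\alpha_kr_k\). The weights and \(P^*\) always refer
to \(P\). The weights turn \(P\) into \(P^*\): for bounded \(g\),
\begin{equation}
  P[\alpha_k\,g(X_k)]=P^*g(X_k),\qquad k=1,2,3.
  \label{eq:weights}
\end{equation}
For \(k=1\) this is conditioning on \(A=1\). For \(k=2,3\),
multiplying \(\mu(dw)\pi(a\mid w)\gamma(z\mid a,w)\) by \(\alpha_k\)
and summing over \(a\) leaves
\(\mu(dw)\pi(1\mid w)\gamma(z\mid a^*,w)/\bar\pi(1)\), the law of
\((W,Z)\) under \(P^*\). Moreover, \(\alpha_3\) vanishes unless
\(A=1\), and there \(Y\) has the same conditional law as under
\(P^*\).

\paragraph{The identity.}
Let \(P'\in\mathcal M\) have predictions \(f_j'\) and residuals
\(r_k'\). For \(j=0,1,2\) put
\[
  D_j'=\sum_{k>j}\alpha_kr_k',\qquad\text{so that }|D'_j|\le K,
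\]
and let \(u\) be a bounded function of \(X_j\). For \(k>j\), the
product \(u\alpha_k\) is \(\1\{A=a_k\}\) times a function of
\(X_{k-1}\). Hence \(P'[uD_j']=0\), by \eqref{eq:centered} for
\(P'\). Under \(P\), the sum telescopes by \eqref{eq:weights}:
\begin{equation}
  P[uD_j']=P^*\Big[u\sum_{k>j}r_k'\Big]=P^*[u(Y-f_j')]=P^*[u(f_j-f_j')].
  \label{eq:telescope}
\end{equation}
Subtracting gives
\begin{equation}
  P^*[u(f_j'-f_j)]=(P'-P)[uD_j'].
  \label{eq:identity}
\end{equation}

\paragraph{Continuity.}
Take \(u=\sign(f_j'-f_j)\) in \eqref{eq:identity} to get
\(P^*|f_j'-f_j|\le K\|P'-P\|\). By \eqref{eq:weights},
\begin{equation}
  P|D_0'-\phi|\le\sum_{k=1}^3P^*|r_k'-r_k|\le5K\|P'-P\|.
  \label{eq:continuity}
\end{equation}

\paragraph{The derivative.}
Take \(j=0\), \(u=1\) and \(P'=P_\eps\) in \eqref{eq:identity}, and
write \(D_\eps\) for the corresponding \(D_0'\). Since
\(|D_\eps|\le K\), \eqref{eq:path} gives
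\[
  \frac{\Psi_{a^*}(P_\eps)-\Psi_{a^*}(P)}{\eps}
  =\frac{P_\eps-P}{\eps}\,D_\eps
  =P[sD_\eps]+o(1)\longrightarrow P[s\phi].
\]
The limit is dominated convergence, as \(D_\eps\to\phi\) in
\(P\)-probability by \eqref{eq:continuity}. Finally, \(\phi\) is
bounded and has mean zero by \eqref{eq:centered}, so it is itself the
score of the path \((1+\eps\phi)P\). This proves Theorem
\ref{thm:eif}. \hfill\(\square\)

\subsection{A remark on unbounded weights}
\label{app:unbounded}

Suppose that the probabilities in (P) are merely positive, and let
\(P_\eps=(1+\eps s)P\) with \(s\) bounded. Then \eqref{eq:weights}
still holds and gives \(P\alpha_k=1\). All terms in
\eqref{eq:identity} are therefore integrable, and for \(|u|\le1\) its
right side is at most \(3|\eps|\sup|s|\) in absolute value. As before,
\(P|D_\eps-\phi|\to0\). The difference quotient now equals
\(P[sD_\eps]\) exactly, so it tends to \(P[s\phi]\). Bounded scores
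are dense among the mean-zero functions in \(L^2(P)\). Hence \(\phi\)
is the efficient influence function relative to these paths whenever
it is square integrable.

\subsection{Event history setting}
\label{app:event}

We repeat Appendix \ref{app:binary} with \(r_3=M[1/S^c]\) and
\(r_3'=M'[1/S^c]\). Here \(M'\) uses the event hazards of \(P'\),
while \(1/S^c\), like the other weights, stays at \(P\). Write
\(\EE_1\) for expectation under \(P\) given \((Z,A=1,W)\). Note that
\[
  v'(0)=f_2',\qquad v'(\tau)=0,\qquad dv'=-\sum_lh_l'\lambda_l'\,dt.
\]

\paragraph{Boundedness.}
Let \(\sigma=\min(\tilde T,\tau)\). Let
\(\xi'=\1\{\tilde\Delta=1\}\) if an event is observed by time
\(\tau\), and \(\xi'=v'(\sigma)\) otherwise. Integration by parts
gives
\begin{equation}
  M'[b]=b(\sigma)\big(\xi'-v'(\sigma)\big)+\int_0^\sigma b\,dv'
  =b(\sigma)\xi'-b(0)v'(0)-\int_0^\sigma v'\,db.
  \label{eq:parts}
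\end{equation}
For \(b=1/S^c\) this is the augmented inverse weighting form of
\citet{rr}. The right side equals
\(b(0)(\xi'-v'(0))+\int_0^\sigma(\xi'-v')\,db\), so
\(|M'[b]|\le|b(0)|+\int_0^\tau|db|\). In particular,
\(|r_3'|\le1/\eta\).

\paragraph{The identity.}
Under \(P'\), the conditional mean of \(M'[b]\) given \((Z,A=1,W)\) is
zero. Under \(P\) it is
\begin{equation}
  \EE_1M'[b]=\int_0^\tau bS^cS\sum_lh_l'(\lambda_l-\lambda_l')\,dt
  =\int_0^\tau bS^c\,d\{S(v'-v)\}.
  \label{eq:duhamel}
\end{equation}
The second equality, a form of Duhamel's equation \citep{gill},
follows from \(d(Sv)=-S\lambda_1\,dt\) and
\(d(Sv')=-S\sum_l(v'\lambda_l+h_l'\lambda_l')\,dt\). Taking
\(b=1/S^c\) gives \(\EE_1r_3'=f_2-f_2'\). Thus \(r_3'\) has the same
conditional means, under \(P\) and under \(P'\), as \(Y-f_2'\) had in
the binary setting. So \eqref{eq:telescope} and \eqref{eq:identity}
remain valid, and \(P^*|f_j'-f_j|\le K\eta^{-1}\|P'-P\|\) for
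\(j=0,1,2\).

\paragraph{Continuity.}
It remains to control \(r_3'-r_3\). By \eqref{eq:parts},
\[
  r_3'-r_3=\frac{\xi'-\xi}{S^c(\sigma)}-(f_2'-f_2)
  -\int_0^\sigma(v'-v)\frac{\lambda^c}{S^c}\,dt.
\]
The first term vanishes unless the subject is censored by time
\(\tau\). Observed censoring has subdensity \(SS^c\lambda^c\), and the
at-risk probability is \(SS^c\). Hence
\[
  \EE_1|r_3'-r_3|\le|f_2'-f_2|+2I,\qquad
  I=\int_0^\tau S|v'-v|\lambda^c\,dt.
\]
We test against a sign once more. Take \(b=U/S^c\) with
\(U(t)=\int_0^t\sign(v-v')\lambda^c\). Since \(U(0)=0\) and
\(v(\tau)=v'(\tau)\), integrating \eqref{eq:duhamel} by parts gives
\(\EE_1M'[b]=I\). With \(\Lambda^c=-\log S^c\), we have \(b(0)=0\) and
\(|db|\le d(\Lambda^ce^{\Lambda^c})\), so
\(|M'[b]|\le\eta^{-2}\). Therefore
\[
  P[\alpha_3I]=(P-P')\big[\alpha_3M'[b]\big]\le K\eta^{-2}\|P'-P\|.
\]
This proves \eqref{eq:continuity} with a larger constant, the term
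\(P^*|r_3'-r_3|\) being replaced by \(P[\alpha_3|r_3'-r_3|]\). The
last paragraph of Appendix \ref{app:binary}, with \(K/\eta\) in place
of \(K\), now proves Theorem \ref{thm:eif:event}. \hfill\(\square\)

\section{Second-order remainders}

From here on, weights and predictions without a hat refer to \(P_0\),
and \(C\) denotes constants that depend only on \(\eta\) and
\(\bar\pi_0(1)\).

\subsection{Binary outcome setting}
\label{app:rem:binary}

The telescoping \eqref{eq:telescope} holds for arbitrary bounded
functions \(f_j'\) of \(X_j\) with \(f'_3=Y\). In particular,
\(P_0\sum_k\alpha_k\hat r_k=\psi_0-\hat\psi\). Since
\(c\hat\alpha_1=\alpha_1\), we obtain
\begin{equation}
  R=P_0[(c\hat\alpha_2-\alpha_2)\hat r_2]
  +P_0[(c\hat\alpha_3-\alpha_3)\hat r_3].
  \label{eq:remainder}
\end{equation}
Each residual may be replaced by its conditional mean, for which
\begin{equation}
  \begin{split}
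    \big|\EE_{P_0}[\hat r_2\mid A=a^*,W]\big|
    &\le|(\hat\gamma-\gamma_0)(1\mid a^*,W)|,\\
    \EE_{P_0}[\hat r_3\mid Z,A=1,W]&=(Q_0-\hat Q)(Z,1,W).
  \end{split}
  \label{eq:means}
\end{equation}
For the weights we have, in \(L^2(P_0)\),
\begin{equation}
  \|c\hat\alpha_2-\alpha_2\|_2\le Ce_\pi,\qquad
  \|c\hat\alpha_3-\alpha_3\|_2\le Ce_\gamma.
  \label{eq:weight:errors}
\end{equation}
Indeed, both differences vanish if \(a^*=1\). If \(a^*=0\), the
conditional probabilities in the denominators are at least \(\eta\).
The error of \(\hat\gamma(\,\cdot\mid0,W)\) among the exposed is
controlled by its error among the unexposed, because
\(\pi_0(1\mid w)\le\pi_0(0\mid w)/\eta\). The Cauchy--Schwarz
inequality now gives \(|R|\le Ce_\gamma(e_\pi+e_Q)\).

\subsection{Event history setting}
\label{app:rem:event}

Define \(c\) and \(R\) as before. The second term of
\eqref{eq:remainder} becomes
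\(P_0\big[c\hat\alpha_3\hat M[1/\hat S^c]-\alpha_3\hat M[1/S_0^c]\big]\).
By \eqref{eq:duhamel},
\[
  R=P_0[(c\hat\alpha_2-\alpha_2)\hat r_2]
  +P_0\int_0^\tau\Big(c\hat\alpha_3\frac{S_0^c}{\hat S^c}-\alpha_3\Big)
  S_0\sum_l\hat h_l(\lambda_{0,l}-\hat\lambda_l)\,dt.
\]
The first term vanishes if \(a^*=1\), if \(\hat\pi=\pi_0\), or if
\(\hat\gamma=\gamma_0\). The second vanishes if the event hazards are
correct. It also vanishes if \(\hat S^c=S_0^c\) and either \(a^*=1\)
or \(\hat\gamma=\gamma_0\). In each of the cases a--d we thus have
\(cP_0\hat\phi=\psi_0-\hat\psi\), which proves Theorem
\ref{thm:dr:event}. \hfill\(\square\)

\section{Proof of Theorem \ref{thm:tmle}}
\label{app:tmle}

By (R2), \(R=o_P(n^{-1/2})\). Then \eqref{eq:expansion} and (R1) show
that \(\hat f_0=\hat\psi\) is consistent. For \(j=1,2\), the
telescoping \eqref{eq:telescope} with \(u=\sign(f_j-\hat f_j)\),
together with \eqref{eq:means}, gives
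\(P_0^*|\hat f_j-f_j|\le C(e_\gamma+e_Q)\). Writing
\(\phi=\phi_{a^*}(P_0)\) and using \eqref{eq:weight:errors}, we get
\[
  P_0|c\hat\phi-\phi|\le\sum_kP_0|c\hat\alpha_k-\alpha_k|
  +\sum_kP_0^*|\hat r_k-r_k|=o_P(1).
\]
As \(c\hat\phi\) and \(\phi\) are bounded by \(K\) and \(c\to1\), it
follows that \(P_0(\hat\phi-\phi)^2=o_P(1)\). For random functions in
a Donsker class, such convergence implies
\((\PP_n-P_0)(\hat\phi-\phi)=o_P(n^{-1/2})\)
\citep[Lemma 19.24]{vdv}. Inserting this in \eqref{eq:expansion} and
using \(P_0\phi=0\) completes the proof. \hfill\(\square\)

\end{document}
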